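# Incentivizing Abstention: The Optimal Leaderboard Score under Noisy Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

Imagine several AI models answering the same question for a user who cannot reliably tell which answer is best. A weak answer does harm, because it is sometimes chosen. How much consumer welfare can a leaderboard secure when every producer responds to it strategically, and which score secures it? We settle both questions in a generalization of the model of Donahue and Raghavan. The *handicap score* credits an answer with its value minus a fraction of the average competing answer. Every equilibrium of this score delivers at least $1-1/e$ of the welfare of a planner who designs all the models and routes every task perfectly. This holds for any number $N$ of producers, arbitrary production constraints, independent private information, and any consumers who choose at least as well as chance. At any fixed noise level, winrate and weighted winrate secure only an $O(1/N)$ fraction. No score improves on $1-1/e$, even for consumers who never err. Up to scaling, the handicap score is also the only score on positive values that attains this bound at all noise levels. We end with guarantees and limits for producers who learn over time.

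## 1 Introduction

People increasingly use several AI models at once, picking among them by hand or through a router. What they get depends on the whole collection of models and on how well they pick. Leaderboards, which help determine what is built, still evaluate a model mainly by how often it wins.

Donahue and Raghavan (2026) made this tension precise. When consumers choose noisily, welfare is not monotone: adding an answer, or even improving one, can hurt. They showed that winrate pushes producers toward similar models, and proposed *weighted winrate* as a remedy. Their guarantees concern the best response of one entrant, or infinitesimal changes by two incumbents. They leave open how to make producers *abstain* when their answers would only distract, and they point out the danger that everyone abstains together. They also ask about general scaling laws, stochastic values, noisy measurement, and users with limited attention.

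Behind these questions lies a more basic one: does any score guarantee a good market once all producers optimize against it? Standard welfare guarantees for competition do not say, since they assume that welfare is monotone or that the mechanism picks the winner. A leaderboard can count on neither.

**Contributions.** We identify the score with the best possible guarantee. Section 2 defines the model and the handicap score. Section 4 shows that winrate, weighted winrate and marginal contribution can each lose almost all welfare. Section 5 contains the main result: every equilibrium of the handicap score achieves $1-1/e$ of the welfare of central design with perfect routing (Theorem 1). The score needs no knowledge of the producers or of the noise level, and the theorem covers each of the extensions listed above. Section 6 shows that the constant is optimal (Theorem 2) and that the score achieving it is unique (Theorem 3). Section 7 shows that the same score guarantees $1/2$ under no-regret learning, where no score can guarantee $1-1/e$ (Theorem 4).

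## 2 Model

We extend the model of Donahue and Raghavan (2026) so that all producers act strategically and may have private information.

**Task structure:** There are $N$ producers and $T$ tasks, and task $t$ has weight $w_t>0$. A *response* is either an *answer*, with a value in $[0,\infty)$, or an abstention $\emptyset$. For a list $v$ of responses, $\bar v$ and $\max v$ denote the mean and maximum of its answers. Both are $0$ if there are no answers. We write $v_{-i}$ for the list without entry $i$.

**Aggregation:** On each task the consumer picks one of the answers, possibly at random. Her expected value is $u_t(v)$, which is $0$ if everyone abstains. Under *random* aggregation $u_t(v)=\bar v$, and under *optimal* aggregation $u_t(v)=\max v$. Under Bradley–Terry–Luce (BTL) aggregation with temperature $\beta$, she picks answer $i$ with probability proportional to $e^{v_i/\beta}$. Our guarantees need only the following property.

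**Definition 1 (At least random).** Aggregation is *at least random* if $u_t(v)\ge\bar v$ for all $t$ and $v$.

**Producer actions (model creation and abstention):** Producer $i$ has a private type $\theta_i$, and types are independent. The type determines an arbitrary menu of *designs*. A design is a distribution over vectors $X_i\in([0,\infty)\cup\{\emptyset\})^T$. Each producer picks a design and privately observes its draw $X_i$. Given the designs, the draws are independent across producers. The producer may then replace any coordinates of $X_i$ by $\emptyset$, which gives its responses $V_i=(V_{it})_t$. We write $V_t=(V_{it})_i$ for the responses on task $t$, and similarly $X_t$. Within a market, values are bounded and all maps are measurable.

A market is *finite* if its types, menus and supports are finite. It is *deterministic* if each producer has one type and each design is a single vector. Donahue and Raghavan's model creation is the deterministic case in which the menu consists of all ways to split a budget of value across tasks. Other menus express caps, scaling laws, and transfer between tasks.

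**Consumer welfare and producer incentives:** Consumer welfare is $W=\sum_t w_t\,\mathbb E\,u_t(V_t)$. We compare it with a planner who sees everything. A *plan* $d$ assigns each producer a design from its menu, as a function of all the types. Define
$$\mathrm{OPT}(d)=\sum_t w_t\,\mathbb E\max X_t,\qquad \mathrm{OPT}=\sup_d \mathrm{OPT}(d).$$
Thus the planner also routes each task to the best realized answer.

A *scoring rule* is a function $r(x\mid v)$, the score of an answer of value $x$ when the other answers on the task form the multiset $v$. Abstention scores $0$. This is a normalization, since subtracting a function of $v$ does not affect incentives. Producers maximize their expected $w$-weighted total score. *Winrate* scores an answer by its probability of being picked, and *weighted winrate* multiplies that probability by $x$. *Marginal contribution* scores an answer by the change it causes in the consumer's expected value.

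An *equilibrium* is a Bayes–Nash equilibrium, possibly mixed. Throughout, $\rho=e/(e-1)\approx1.582$.

**Definition 2 (Handicap score).** Let $a_0=0$ and $a_k=\rho-k(1-a_{k-1})$. The *handicap* of a list $v$ with $k$ answers is $P(v)=a_k\bar v$. The *handicap score* is
$$r^*(x\mid v)=x-P(v).$$

| Competing answers $k$ | 0 | 1 | 2 | 3 | 4 | $k\to\infty$ |
|---|---|---|---|---|---|---|
| $a_k$ | 0 | 0.582 | 0.746 | 0.820 | 0.861 | 1 |

A lone answer earns its full value. Against one rival, an answer scores positively if it is worth more than about 58% of the rival's. On a crowded task it must nearly match the average.

Finite markets always have equilibria, by Nash's theorem. Under $r^*$ so does the budget model, which has compact strategy sets and continuous payoffs (Glicksberg, 1952).

## 3 Related work

**Leaderboards and model markets:** The closest paper is Donahue and Raghavan (2026), from which we take the welfare model and the abstention problem. Raman, Fang and Chen (2026) study equilibria of winrate under general production functions, and Wei, Shi and Zhang (2026) study equilibria and entry in markets for generative models. These papers take the reward as given, whereas we optimize over rewards. Chen, Zhang and Hardt (2026) and Hays et al. (2026) design leaderboards against score inflation. Kalai et al. (2025) argue that benchmarks should reward abstention through stated confidence thresholds. In our setting the threshold has to depend on what other models offer.

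**Strategic competition:** Ben-Porat and Tennenholtz (2018) and Yao et al. (2023a,b) study rewards for competing content creators. In those works the platform controls what users see.

For monotone submodular welfare, Vetta (2002) proves a guarantee of $1/2$ in valid utility games, and Fujii (2025) extends it to independent private types. For covering games, Gairing (2009) found the optimal reward rule, with guarantee $1-1/e$; see also Paccagnan and Marden (2018). Our numbers $1-a_{k-1}$ are Gairing's weights in the limit of many players, and $r^*$ reduces to his rule when all answers on a task have equal value. Consumer noise has no effect in that case. With unequal values, welfare is neither monotone nor submodular, and these results do not apply.

We borrow two further tools: cyclic lower-bound instances (Gairing, 2009; Roughgarden, 2015), and deviations that resample the other players' types (Syrgkanis and Tardos, 2013).

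**Prophet inequalities:** Correa et al. (2021) consider a single item given to a random agent among those who exceed preset thresholds. They show that thresholds computed from the value distributions secure $1-1/e$ of the expected maximum, and that this is tight. Ehsani et al. (2018) obtain $1-1/e$ for combinatorial auctions with sequential random arrivals, again using known distributions. Our integral formula for $a_k$ uses their discount function $1-e^{t-1}$. Our final accounting resembles the split into utility and revenue in Feldman, Gravin and Lucier (2015). The difference is that our designer knows no distributions, the agents move simultaneously, and thresholds arise from equilibrium play.

## 4 Aggregation and consumer welfare

We first show that Definition 1 is mild, and then that existing scores give no constant guarantee. Proofs are in Appendix A.

**Lemma 1.** Aggregation is at least random if an answer of higher value is always at least as likely to be picked as one of lower value. The same holds if the consumer first restricts attention to a uniformly random subset of the answers, of any given positive size, and picks in this way within it.

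The lemma covers BTL at every temperature. It also covers a user who reads only one answer, drawn at random.

**Lemma 2.** Fix BTL aggregation with temperature $\beta$, and let $N\ge3$, $\varepsilon\in(0,1)$ and $p=e^{1/\beta}/(e^{1/\beta}+N-1)$. There is a deterministic market with two tasks in which $W\le(p+\varepsilon)\,\mathrm{OPT}$ holds

1. in every equilibrium of winrate and of weighted winrate;
2. in some equilibrium of every scoring rule that is never negative;
3. in some equilibrium of marginal contribution.

The market has one strong producer, whose answer is buried among many weak ones. Part 2 shows that penalties are necessary. Part 3 shows that the textbook penalty is not enough. Once a task is crowded, no single weak answer does marginal harm, and a strong answer does little marginal good.

## 5 Incentivizing model creation and abstention

We now state the main result. Proofs are in Appendix B.

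**Theorem 1.** In every market with at least random aggregation, every equilibrium of the handicap score satisfies
$$W\ge(1-1/e)\,\mathrm{OPT}.$$

Unanswered tasks count as zero in $W$, so the bound accounts for the risk that everyone abstains. Three obstacles are each known to cost a factor of $1-1/e$ separately: self-interested choice of tasks (Gairing, 2009), ignorance of rivals' capabilities (Fujii, 2025), and random choice among independent volunteers (Correa et al., 2021). Our markets contain all three, and Theorem 1 shows that the losses do not compound.

**Producer actions under the handicap score:** Return to the market of Lemma 2 with small $\varepsilon$. The strong producer is credited with almost its full value on the crowded task, however rarely it is picked, so it enters. Its presence makes the weak answers score negatively, so they leave.

The general argument rests on two lemmas. The first explains the recursion for $a_k$.

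**Lemma 3.** The sequence $a_k$ is increasing and lies in $[0,1)$. For every list $v$,
$$P(v)+\sum_{i:\,v_i\ne\emptyset}r^*(v_i\mid v_{-i})=\rho\,\bar v.$$

Suppose no producer faced a handicap larger than $P(v)$. By imitating the planner, producers could then earn a total of at least OPT minus one handicap per task, and Lemma 3 would finish the proof. The difficulty is that producer $i$ faces $P(v_{-i})$, which can exceed $P(v)$. For example, $P(1)\approx0.58$ while $P(1,0)\approx0.37$. The handicap inherits the non-monotonicity of welfare. Our main technical step shows that this problem disappears in expectation when answers are independent and voluntary.

**Lemma 4.** Let $V=(V_1,\dots,V_N)$ be independent bounded responses on one task. Suppose that every $j$ who answers with positive probability satisfies
$$\mathbb E[V_j\mid V_j\neq\emptyset]\ \ge\ \mathbb E\,P(V_{-j}).$$
Then $\mathbb E\,P(V_{-i})\le\mathbb E\,P(V)$ for every $i$.

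The hypothesis says that no producer would gain by always abstaining on this task, so it holds in every equilibrium.

**Costs and measurement:** The guarantee extends to costly designs, with payments that consumer welfare covers.

**Corollary 1.** Suppose aggregation is at least random, designs have bounded costs, and producers maximize payment minus cost. Pay each answer $r^*/\rho$. Let $C$ be the expected total cost in an equilibrium, and $C(d)$ that of a plan $d$. Then for every $d$,
$$W-C\ge(1-1/e)\,\mathrm{OPT}(d)-C(d).$$
The net payment on a task with responses $v$, per unit of weight, lies between $0$ and $(1-1/e)\,u_t(v)$.

Like weighted winrate, the handicap score uses cardinal values, but it does not need accurate ones. Given who answered, $r^*$ is linear in the values. Unbiased estimates therefore leave expected scores and equilibria unchanged. One noisy rating per task suffices. Choose one of the $k$ answers uniformly, obtain an unbiased rating $Y$, and use the estimate $kY$ for that answer and $0$ for the others.

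## 6 Limits of incentives

We next ask whether another score could do as well or better. Proofs are in Appendix C. The first result is Gairing's lower bound, adapted to allow abstention and negative scores.

**Theorem 2.** Fix any form of aggregation, any scoring rule, and any $\gamma>1-1/e$. Some finite deterministic market has a pure equilibrium with $W<\gamma\,\mathrm{OPT}$.

By Theorems 1 and 2, the best guarantee is the same for consumers who choose perfectly and for consumers who choose at random.

With private types, the limit also applies to mechanisms that know the market and score tasks jointly. Let each of $n$ producers be able to supply value $1$ on one task from a private set, which contains each of $n$ tasks independently with probability $2\log n/n$. Fujii (2025, Proposition 3.3) shows that $\mathrm{OPT}=(1-o(1))n$, while no strategy profile covers more than $(1-1/e+o(1))n$ tasks in expectation.

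Although noise does not change the best guarantee, it determines which score achieves it.

**Theorem 3.** Suppose a scoring rule $r$ guarantees $W\ge(1-1/e)\,\mathrm{OPT}$ in every equilibrium of every finite market under random aggregation. Then there is $\alpha>0$ such that
$$r(x\mid v)=\alpha\, r^*(x\mid v)$$
whenever $x$ and all answers in $v$ are positive. The same conclusion holds if a single rule $r$ gives this guarantee under BTL aggregation for every $\beta$.

We assume no linearity, continuity or monotonicity of $r$. Intuitively, a rule must offer at least $r^*$, or valuable entrants stay away. If it offers more anywhere, it must offer still more to attract an entrant to a task with one more answer. The excess grows factorially, until producers prefer crowded tasks to useful work.

## 7 Incentivizing model replacement

Producers may never reach equilibrium, and may instead keep replacing their models in response to past scores. If they do so with vanishing regret, their time-averaged play approaches the set of *coarse correlated equilibria*. Such an equilibrium is a distribution over strategy profiles, independent of types and draws, from which no producer gains by committing to a fixed strategy. The proof of the next result is in Appendix D.

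**Theorem 4.**

1. In every finite market with at least random aggregation, every coarse correlated equilibrium of the handicap score has $W\ge\mathrm{OPT}/2$.
2. Under random aggregation, every scoring rule has a coarse correlated equilibrium with $W<(1-1/e)\,\mathrm{OPT}$ in some finite market.

Part 2 shows that the independence in Lemma 4 is essential. It also shows that no standard smoothness argument can prove Theorem 1, because such arguments extend automatically to coarse correlated equilibria (Roughgarden, 2015).

## 8 Future directions

**Our contributions:** We determined how much welfare a score can guarantee when consumers aggregate noisily. The answer is $1-1/e$ of the perfect-routing optimum, and essentially one score achieves it at all noise levels.

**Future directions:** Theorem 4 leaves open the best constant for learning producers. We have also not shown that pure equilibria exist, or that equilibria can be found quickly. Three assumptions deserve further study. First, private information is independent given the task, although models with shared training data may have correlated signals. Second, an abstention costs the user nothing when another answer is available. Third, consumers do no worse than chance, which can fail if poor answers are systematically more persuasive.

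## References

- O. Ben-Porat and M. Tennenholtz (2018). A game-theoretic approach to recommendation systems with strategic content providers. *NeurIPS*.
- Y. Chen, G. Zhang and M. Hardt (2026). Leaderboard incentives: Model rankings under strategic post-training. arXiv:2603.08371.
- J. Correa, P. Foncea, R. Hoeksma, T. Oosterwijk and T. Vredeveld (2021). Posted price mechanisms and optimal threshold strategies for random arrivals. *Mathematics of Operations Research*.
- K. Donahue and M. Raghavan (2026). Impacts of aggregation on model diversity and consumer utility. arXiv:2602.23293.
- S. Ehsani, M. Hajiaghayi, T. Kesselheim and S. Singla (2018). Prophet secretary for combinatorial auctions and matroids. *SODA*.
- M. Feldman, N. Gravin and B. Lucier (2015). Combinatorial auctions via posted prices. *SODA*.
- K. Fujii (2025). The power of mediators: Price of anarchy and stability in Bayesian games with submodular social welfare. arXiv:2506.02655.
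- M. Gairing (2009). Covering games: Approximation through non-cooperation. *WINE*.
- I. Glicksberg (1952). A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. *Proceedings of the AMS*.
- C. Hays, R. Li, B. Flanigan and M. Raghavan (2026). Strategic candidacy in generative AI arenas. arXiv:2603.26891.
- A. Kalai, O. Nachum, S. Vempala and E. Zhang (2025). Why language models hallucinate. arXiv:2509.04664.
- D. Paccagnan and J. Marden (2018). Utility design for distributed resource allocation, Part II. arXiv:1807.01343.
- N. Raman, F. Fang and Y. Chen (2026). Strategic competition and convergence in LLM leaderboards. arXiv:2611.09780.
- T. Roughgarden (2015). Intrinsic robustness of the price of anarchy. *Journal of the ACM*.
- V. Syrgkanis and É. Tardos (2013). Composable and efficient mechanisms. *STOC*.
- A. Vetta (2002). Nash equilibria in competitive societies, with applications to facility location, traffic routing and auctions. *FOCS*.
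- X. Wei, M. Shi and X. Zhang (2026). Market games for generative models: Equilibria, welfare, and strategic entry. arXiv:2602.17787.
- F. Yao et al. (2023a). How bad is top-$K$ recommendation under competing content creators? *ICML*.
- F. Yao et al. (2023b). Rethinking incentives in recommender systems: Are monotone rewards always beneficial? arXiv:2306.07893.

## A Proofs for Section 4

**Proof of Lemma 1.** If $k$ answers are picked with probabilities $p_1,\dots,p_k$, then
$$\sum_i p_iv_i-\bar v=\frac1{2k}\sum_{i,j}(p_i-p_j)(v_i-v_j)\ge0.$$
For the second claim, apply this within the subset, whose mean has expectation $\bar v$. ∎

**Proof of Lemma 2.** Both tasks have weight $1$. Each of $N-1$ weak producers has the single design $(\varepsilon,\emptyset)$. The strong producer chooses between $(1,\emptyset)$ and $(\emptyset,p)$. Thus $\mathrm{OPT}\ge1$.

Suppose all weak producers answer. A strong answer on task 1 is then picked with some probability $p'\le p$. So $W\le p+\varepsilon$ whatever the strong producer does.

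Under winrate and weighted winrate, answering is strictly dominant for the weak producers, which gives part 1. Under a nonnegative rule it is always a best response. Adding a best response of the strong producer gives part 2.

For part 3, let all weak producers answer and let the strong producer serve task 2. Each weak producer contributes $0$, since another weak answer is present. The strong producer contributes $p$, and would contribute $p'(1-\varepsilon)<p$ on task 1. This is an equilibrium. ∎

## B Proofs for Section 5

Unless limits are shown, integrals are over $z\in(0,1)$. Let $\omega(z)=\rho(1-e^{-z})$. Then
$$\omega(0)=0,\qquad\omega(1)=1,\qquad\omega+\omega'=\rho,\qquad\omega=(e^z-1)\,\omega'.$$
We use Chebyshev's integral inequality: if $\nu\ge0$ and $F,G$ are nondecreasing, then $\int\nu\cdot\int\nu FG\ge\int\nu F\cdot\int\nu G$. The inequality reverses if one of $F,G$ is instead nonincreasing.

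**Proof of Lemma 3.** We claim that, for $k\ge1$,
$$a_k=1-\int z^k\omega'=k\int z^{k-1}\omega.\tag{1}$$
The two expressions agree by integration by parts. The numbers $b_k=1-\int z^k\omega'$ satisfy $b_0=0$ and
$$b_k+k(1-b_{k-1})=k\int z^{k-1}(\omega+\omega')=\rho.$$
So $b_k=a_k$. The first expression in (1) shows that $a_k$ is increasing and lies in $[0,1)$.

The identity is trivial for a list with no answers. With $k\ge1$ answers, the scores sum to $k(1-a_{k-1})\bar v$. Adding $P(v)=a_k\bar v$ gives $\rho\bar v$. ∎

**A formula for the expected handicap.** Consider independent responses, where $j$ answers with probability $q_j>0$ and has conditional mean $x_j=\mathbb E[V_j\mid V_j\ne\emptyset]$. For a set $A$ of producers, define
$$\pi(A)=\mathbb E\,P\big((V_j)_{j\in A}\big),\qquad h_j(z)=1-q_j+q_jz,\qquad H_A=\prod_{j\in A}h_j.$$
Note that $h_j(z)\ge z$, and that $H_A$ is the probability generating function of the number of answers from $A$. By (1), the handicap of $k$ answers is their sum times $\int z^{k-1}\omega$. Independence gives
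$$\pi(A)=\sum_{j\in A}q_jx_j\int\omega H_{A\setminus j}.$$
Fix any $m\ge0$ and put $y_j=x_j-m$. Since $\sum_{j\in A}q_jH_{A\setminus j}=H_A'$ and $\int\omega H_A'=1-\int\omega'H_A$,
$$\pi(A)-m=\sum_{j\in A}q_jy_j\int\omega H_{A\setminus j}-m\int\omega'H_A.\tag{2}$$
Equivalently,
$$\pi(A)-m=\int\omega H_A\,\phi_A,\qquad\text{where}\quad\phi_A(z)=\sum_{j\in A}\frac{q_jy_j}{h_j(z)}-\frac m{e^z-1}.\tag{3}$$
The function $\omega\phi_A$ is bounded, so all integrals below exist.

**Proof of Lemma 4.** The conclusion is an equality for producers who never answer, so we may delete them. If none remain, we are done. Otherwise, let $\ell$ minimize $x_j$ and take $m=x_\ell$. Then every $y_j\ge0$, and $y_\ell=0$.

*Step 1: the weakest producer's participation limits everyone else's advantage.* We show that
$$\sum_j q_j^2y_j\le\tfrac34m.\tag{4}$$
Let $L=[N]\setminus\ell$. The hypothesis for $\ell$ says that $\pi(L)\le m$. By (2),
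$$\sum_{j\in L}q_jy_j\int\omega H_{L\setminus j}\le m\int\omega'H_L.\tag{5}$$
Fix $j\in L$. Both $H_{L\setminus j}$ and $\frac{e^z-1}{h_j}=\frac{e^z-1}{z}\cdot\frac z{h_j}$ are nondecreasing. Chebyshev's inequality with weight $\omega'h_j$ gives
$$\int\omega'h_j\cdot\int\omega H_{L\setminus j}\ \ge\ \int\omega\cdot\int\omega'H_L.$$
Here $\int\omega=a_1=1/(e-1)$, and integration by parts gives $\int\omega'h_j=1-a_1q_j$. Using $4s(1-s)\le1$ with $s=a_1q_j$,
$$\int\omega H_{L\setminus j}\ \ge\ \frac{a_1}{1-a_1q_j}\int\omega'H_L\ \ge\ 4a_1^2q_j\int\omega'H_L.$$
Substituting into (5) yields $\sum_jq_j^2y_j\le m(e-1)^2/4$. Since $(e-1)^2<3$, this proves (4).

*Step 2: each $\phi_A$ is nondecreasing on $(0,1]$.* Differentiating,
$$z^2\phi_A'(z)=m\left(\frac{z/2}{\sinh(z/2)}\right)^2-\sum_{j\in A}q_j^2y_j\left(\frac z{h_j(z)}\right)^2.$$
The coefficient of $m$ is smallest at $z=1$, where it equals $e/(e-1)^2>0.9$. The sum is at most $\frac34m$, by (4) and $z\le h_j$. Hence $\phi_A'\ge0$.

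*Step 3: a log-concavity bound.* Fix $i$, and let $A=[N]\setminus i$, $\psi=\omega H_A$ and $G=\int\psi>0$. We show that
$$\int(1-z)\psi\le G^2.\tag{6}$$
On $(0,1]$, the function $\psi$ is a product of positive concave functions, and $\psi(1)=1$. Let $F(s)=\psi(1-s)$ for $0\le s<1$, and $F(s)=0$ for $s\ge1$. Then $F$ is log-concave with $F(0)=1$, so $F(s+s')\le F(s)F(s')$. Integrating over $s,s'\ge0$ gives $\int_0^\infty sF(s)\,ds\le G^2$, which is (6).

*Step 4: conclusion.* We have $H_{[N]}=H_Ah_i$ and $\phi_{[N]}=\phi_A+q_iy_i/h_i$, where $h_i=1-q_i(1-z)$. So (3) gives
$$\pi([N])-\pi(A)=q_i\left(y_iG-\int(1-z)\psi\phi_A\right).\tag{7}$$
The hypothesis for $i$ says that $\int\psi\phi_A=\pi(A)-m\le y_i$. By Step 2, Chebyshev's inequality applies to $1-z$ and $\phi_A$ with weight $\psi$. Together with $y_i\ge0$ and (6), it gives
$$\int(1-z)\psi\phi_A\ \le\ \frac{\int(1-z)\psi}{G}\int\psi\phi_A\ \le\ \frac{\int(1-z)\psi}{G}\,y_i\ \le\ y_iG.$$
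Therefore (7) is nonnegative. ∎

**Proof of Theorem 1.** Fix an equilibrium, and let $\pi_t=\mathbb E\,P(V_t)$ and $\tau_{it}=\mathbb E\,P(V_{-i,t})\ge0$. Any strategy of producer $i$ generates responses $V_i'$ that are independent of the others' responses. Its expected score is therefore
$$\sum_tw_t\,\mathbb E\big[(V'_{it}-\tau_{it})\,\mathbf 1\{V'_{it}\ne\emptyset\}\big].\tag{8}$$
We use two deviations.

First, producer $i$ can follow its equilibrium strategy but always abstain on task $t$. This is not profitable, so by (8) the responses on task $t$ satisfy the hypothesis of Lemma 4. Hence
$$\tau_{it}\le\pi_t\quad\text{for all }i,t.\tag{9}$$

Second, producer $i$ can simulate a plan $d$. It samples fictitious types for the others and builds the design that $d$ assigns to it. It then observes its own draw, and samples fictitious draws from the designs that $d$ assigns to the others. It answers task $t$ exactly when it holds the best answer in this simulation, with ties broken by index.

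By independence, each producer's simulation has the same distribution as the draws $X$ under $d$. Let $o_t$ be the producer with the best answer in $X_t$, if there is one. By (8), the expected scores of these $N$ unilateral deviations sum to
$$\sum_tw_t\Big(\mathbb E\max X_t-\sum_i\Pr[o_t=i]\,\tau_{it}\Big)\ \ge\ \mathrm{OPT}(d)-\sum_tw_t\max_i\tau_{it}.$$
By Lemma 3, the equilibrium scores sum to $\sum_tw_t(\rho\,\mathbb E\bar V_t-\pi_t)$. No deviation is profitable, so
$$\rho\sum_tw_t\,\mathbb E\bar V_t\ \ge\ \mathrm{OPT}(d)+\sum_tw_t\big(\pi_t-\max_i\tau_{it}\big).\tag{10}$$
The last sum is nonnegative by (9), and the left side is at most $\rho W$ by Definition 1. Taking the supremum over $d$ completes the proof. ∎

**Proof of Corollary 1.** The first deviation does not change costs, so (9) still holds. The expected costs of the second deviations sum to $C(d)$. The same comparison now gives
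$$\sum_tw_t\Big(\mathbb E\bar V_t-\frac{\pi_t}\rho\Big)-C\ \ge\ \frac1\rho\Big(\mathrm{OPT}(d)-\sum_tw_t\pi_t\Big)-C(d),$$
which implies the welfare bound. By Lemma 3, the net payment on a task with $k\ge1$ answers is $(1-a_k/\rho)\bar v$. This lies in $[0,\bar v/\rho]$, because $\rho-1=a_1\le a_k<1$. ∎

## C Proofs for Section 6

Both theorems follow from linear inequalities that any rule with a welfare guarantee must satisfy.

A *crowd* is a list $V=(V_1,\dots,V_n)$ of independent responses, with $n\ge0$. Member $j$ answers with a fixed value $x_j>0$ with probability $q_j\in(0,1]$, and abstains otherwise. A member with $q_j=1$ is *sure*. For a rule $r$, define
$$R(x\mid V)=\mathbb E\,r(x\mid V),\qquad S(V)=\sum_jq_jR(x_j\mid V_{-j}),\qquad U(V)=\mathbb E\bar V.$$
The crowd is *willing* if $R(x_j\mid V_{-j})\ge0$ for all $j$.

A *test* is a pair $(x,V)$, where $V$ is willing and $x\in(0,\infty)\cup\{\emptyset\}$. When $x=\emptyset$, we read both $x$ and $R(x\mid V)$ as $0$. A test is *simple* if $x\in\{1,\emptyset\}$ and all members are sure and have value $1$. We write $s^+=\max(s,0)$.

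**Lemma 5.** Let $\lambda>0$. Suppose $r$ guarantees $\lambda W\ge\mathrm{OPT}$ in every equilibrium of every finite market under random aggregation. Then there is $\alpha>0$ such that every test satisfies
$$R(x\mid V)^+-S(V)\ \ge\ \alpha\big(x-\lambda U(V)\big).\tag{11}$$
If the guarantee is assumed only for pure equilibria of finite deterministic markets whose answers all have value $1$, the conclusion holds for simple tests.

**Proof.** Associate with each test the point
$$(\xi,\eta)=\big(R(x\mid V)^+-S(V),\ \ x-\lambda U(V)\big).$$
Take finitely many tests $(x^l,V^l)$ with weights $w_l>0$. We claim that $\sum_lw_l\xi_l\le0$ implies $\sum_lw_l\eta_l\le0$.

Choose $N$ larger than the size of each of these crowds, and index the producers by $\mathbb Z_N$. For each $l$ and each $s\in\mathbb Z_N$, create a task of weight $w_l$. On this task, producer $s+j$ is member $j$ of the crowd $V^l$, and producer $s$ is the *outsider*. Each producer has two designs:

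- The *home* design supplies an independent copy of $V_j^l$ on each task of test $l$ where the producer is member $j$, and $\emptyset$ elsewhere.
- The *away* design supplies $x^l$ on each task of test $l$ where the producer is the outsider, and $\emptyset$ elsewhere.

Suppose everyone builds the home design and withholds no answers. Each producer fills each role in each test exactly once, so it earns $\sum_lw_lS(V^l)$. Withholding answers cannot help, since the crowds are willing. The away design earns at most $\sum_lw_lR(x^l\mid V^l)^+$. So if $\sum_lw_l\xi_l\le0$, this profile is a pure equilibrium. Its welfare is $N\sum_lw_lU(V^l)$, while the away designs show that $\mathrm{OPT}\ge N\sum_lw_lx^l$. The guarantee now proves the claim. If the tests are simple, the market is deterministic and all its answers have value $1$.

By the claim, the convex cone generated by the test points misses the open quadrant $\{\xi<0<\eta\}$. A separating line gives $\mu_1,\mu_2\ge0$, not both zero, with $\mu_1\xi\ge\mu_2\eta$ for all tests (respectively, all simple tests).

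The test with $x=1$ and an empty crowd has $\eta=1$, which forces $\mu_1>0$. By the claim it also has $\xi>0$, so a lone answer of value $1$ has a positive score. Hence the crowd with one sure member of value $1$ is willing. Paired with $x=\emptyset$, it has $\xi<0$, which forces $\mu_2>0$. Take $\alpha=\mu_2/\mu_1$. ∎

**Proof of Theorem 2.** Suppose the theorem fails for $r$ and $\gamma$. Put $\lambda=1/\gamma$ and $\delta=\rho-\lambda>0$. All forms of aggregation agree when every answer has value $1$, so Lemma 5 applies to simple tests. Rescale $r$ so that $\alpha=1$.

Let $f_k$ be the score of each of $k$ answers of value $1$, and let $f_k^*=1-a_{k-1}>0$. The empty crowd gives $f_1\ge1=f_1^*$. If $f_k\ge f_k^*$, the simple crowd of size $k$ is willing. Then (11) with $x=1$ gives
$$f_{k+1}^+\ \ge\ 1-\lambda+kf_k\ =\ f_{k+1}^*+\delta+k(f_k-f_k^*).$$
The right side is positive, so $f_{k+1}^+=f_{k+1}$. By induction, $f_k-f_k^*\ge(k-1)!\,\delta$ for all $k\ge2$. But (11) with $x=\emptyset$ gives $kf_k\le\lambda$ for all $k$, a contradiction. ∎

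**Proof of Theorem 3.** For a fixed rule and a finite market, neither the equilibria nor OPT depend on $\beta$. BTL welfare tends to welfare under random aggregation as $\beta\to\infty$. So the second statement follows from the first.

Apply Lemma 5 with $\lambda=\rho$, and rescale $r$ so that $\alpha=1$. Use stars for quantities computed under $r^*$, and define the excesses
$$D(x\mid V)=R(x\mid V)-R^*(x\mid V),\qquad \Delta(V)=S(V)-S^*(V)=\sum_jq_jD(x_j\mid V_{-j}).$$
Lemma 3 gives $S^*(V)\ge0$ and $R^*(x\mid V)=x-\rho U(V)+S^*(V)$. For a willing crowd $V$, inequality (11) with $x>0$ and with $x=\emptyset$ therefore yields
$$R(x\mid V)^+\ge R^*(x\mid V)+\Delta(V)\qquad\text{and}\qquad\Delta(V)\le\rho U(V).\tag{12}$$

Fix $m>0$. Let $\mathcal F_m$ be the family of crowds in which every $x_j\ge m$ and
$$\sum_jq_j(x_j-m)<\frac m{e-1}.$$
This family is closed under removing members and under adding sure members of value $m$. Since $\omega=(e^z-1)\omega'\le(e-1)h_j\omega'$, formula (2) gives $\mathbb E\,P(V)<m$ for $V\in\mathcal F_m$. Thus
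$$R^*(x\mid V)>0\quad\text{for all }V\in\mathcal F_m\text{ and }x\ge m.\tag{13}$$

*The excess is nonnegative.* We show by induction on size that every $V\in\mathcal F_m$ is willing and satisfies
$$D(x\mid V)\ge\Delta(V)\ge0\quad\text{for all }x\ge m.\tag{14}$$
For each member $j$, the inductive hypothesis gives $D(x_j\mid V_{-j})\ge0$. Hence $\Delta(V)\ge0$, and by (13) the crowd is willing. Both facts are trivial for the empty crowd. The right side of the first inequality in (12) is now positive, so we may drop the positive part on its left. This proves (14).

*The excess is zero.* Let $V^{(k)}$ be a crowd $V\in\mathcal F_m$ with $k$ sure members of value $m$ added. All terms of $\Delta(V^{(k)})$ are nonnegative. Keeping only those of the added members and applying (14),
$$\Delta(V^{(k)})\ \ge\ k\,D(m\mid V^{(k-1)})\ \ge\ k\,\Delta(V^{(k-1)}).$$
So $\Delta(V^{(k)})\ge k!\,\Delta(V)$. By (12), $\Delta(V^{(k)})$ is bounded as $k$ grows. Hence $\Delta(V)=0$, and each of its nonnegative terms vanishes.

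*From crowds to lists.* Take any $x,x_1,\dots,x_n>0$, and let $m$ be their minimum. The crowd with these $n+1$ values lies in $\mathcal F_m$ whenever all its probabilities are small enough. Therefore, if $V$ has values $x_1,\dots,x_n$, then $D(x\mid V)=0$ for all sufficiently small positive $q_1,\dots,q_n$. Since $D(x\mid V)$ is a polynomial in these probabilities, it vanishes identically. Setting every $q_j=1$ gives $r(x\mid x_1,\dots,x_n)=r^*(x\mid x_1,\dots,x_n)$. ∎

## D Proofs for Section 7

**Proof of Theorem 4, part 1.** A producer who commits to a fixed strategy generates responses independent of the others', even when their strategies are correlated. So the derivation of (10) applies to a coarse correlated equilibrium. In place of (9), we use the pointwise bound
$$P(v_{-i})-P(v)\le(2-\rho)\,\bar v.\tag{15}$$
This is trivial if $i$ abstains or gives the only answer. Otherwise there are $k\ge2$ answers, and those in $v_{-i}$ sum to at most $k\bar v$. By (1),
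$$P(v_{-i})-P(v)\le k\Big(\frac{a_{k-1}}{k-1}-\frac{a_k}k\Big)\bar v=\Big(k\int z^{k-2}(1-z)\,\omega\Big)\bar v.$$
For $k=2$, the coefficient is $2a_1-a_2=2-\rho$. For $k\ge3$, the bound $\omega(z)\le\rho z$ shows that it is at most $\rho/(k+1)\le\rho/4<2-\rho$. This proves (15).

It follows that $\max_i\tau_{it}-\pi_t\le(2-\rho)\,\mathbb E\bar V_t$. Then (10) gives $2W\ge\mathrm{OPT}(d)$ for every plan $d$. ∎

**Proof of Theorem 4, part 2.** Equilibria are coarse correlated equilibria. By Theorem 3, it therefore suffices to give a counterexample for $r^*$ in which all values are positive.

Let $f=1-a_3=0.1802\ldots$ and $b=0.3$, so that $a_1b=0.1745\ldots<f$. There are $n$ common tasks, with $n$ large, and four private tasks. All have weight $1$. There are five producers:

- An *incumbent* has value $1$ on every common task.
- Each of three *generalists* chooses between value $1$ on every common task and value $(n-1)f$ on its own private task.
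- A *specialist* chooses between value $bn$ on any one common task and value $bn-a_1$ on its own private task.

All other entries are $\emptyset$. Draw a common task $t^*$ uniformly at random. The specialist serves $t^*$, the generalists answer every common task except $t^*$, and the incumbent answers every common task. We check that this is a coarse correlated equilibrium.

The specialist earns $bn-a_1$. Its private task gives the same, and on any fixed common task its handicap is at least $a_1$.

A generalist earns $(n-1)f$, as it would on its private task. Committing to answer a fixed common task earns
$$\Big(1-\frac1n\Big)f+\frac1n\Big(1-a_2\frac{bn+1}2\Big)\le\Big(1-\frac1n\Big)f$$
for large $n$. So no fixed set of common tasks earns more than $(n-1)f$.

On each common task the incumbent expects $(1-\frac1n)f+\frac1n(1-a_1bn)>f-a_1b>0$. So it gains nothing by abstaining.

Under random aggregation, $W=(n-1)+(bn+1)/2$. Sending the generalists and the specialist to their private tasks shows that $\mathrm{OPT}\ge n+3(n-1)f+bn-a_1$. Hence
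$$\limsup_{n\to\infty}\frac W{\mathrm{OPT}}\le\frac{1+b/2}{1+3f+b}<0.625<1-\frac1e.\qquad∎$$
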